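\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\tr}{^{\top}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\sigmin}{\sigma_{\min}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fd}{f_{\mathrm d}}
\newcommand{\ug}{\underline{g}}
\newcommand{\uw}{\underline{w}}
\newcommand{\Lsf}{L_{\mathrm{sf}}}
\newcommand{\Lo}{L_{\mathrm o}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\diag}{diag}
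\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diam}{diam}

\begin{document}
\title{Safety Filters Under Uncertainty: Short Proofs of a Contraction Test and a Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A safety filter switches among the active sets of a quadratic program, so its closed loop is nonsmooth. Liu, Wu, Alan, Shi, and De Schutter gave a contraction test for a filter that knows the current disturbance. The test applies to discrete-time input-affine systems with affine barriers and polytopic input limits. It assumes $C^1$ data with uniform bounds, actuation of full column rank, feasibility, independent active constraints, and a singular-value margin when the active barriers fix only part of the successor state. We give a short proof of this test with the same constants. The proof subtracts the optimality conditions at two states and applies one inequality about angles. It uses no derivative of the optimizer, no triangularization, and no regularity theory for parametric programs. We also reprove their dynamic regret bound for feasible, suitably initialized observer-based filters with Lipschitz costs and a contractive comparator. Both sensitivity constants in that bound come from one elementary residual estimate.
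\end{abstract}

\section{Introduction}
\label{sec:introduction}
\IEEEPARstart{C}{ontrol} barrier functions turn a state constraint into inequalities on the input, and a safety filter projects a nominal command onto those inequalities by solving a quadratic program (QP)~\cite{ames}. The projection preserves safety but can destroy the stability of the nominal loop. Contraction of filtered continuous-time systems has been studied through piecewise-smooth dynamics~\cite{marvi}. For linear systems with several affine barriers, each active set gives an affine mode whose motion normal to the active faces is prescribed by the barriers~\cite{mousavi}.

Liu \textit{et al.}~\cite{liu} treat nonlinear discrete-time systems with disturbances and input limits. Their Theorem~1 is an explicit contraction test for an oracle filter that knows the current disturbance. Their Theorem~2 converts contraction into a regret bound for filters that only estimate it. The proof of the test in~\cite[Apps.~B--D]{liu} is the only one known to us. It establishes continuity and local Lipschitz continuity of the optimizer, solves for the closed loop on each active set, and differentiates the resulting state-dependent oblique projection. It then triangularizes the Jacobian, bounds its blocks, and integrates almost everywhere along segments.

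Several classical tools are relevant. Lipschitz stability under the linear independence constraint qualification (LICQ) goes back to Hager~\cite{hager} and Robinson~\cite{robinson}. Explicit bounds follow from differentiating the Karush--Kuhn--Tucker (KKT) system~\cite{subotic}, and exact moduli are known for a fixed constraint matrix~\cite{canovas}. We use Hager's idea of first comparing problems with the same active constraints and then passing to a convex parameter set; see also~\cite[Ch.~4]{scholtes}. We also use, in the form of a vector inequality, the relation between an oblique projection and the angle between its range and kernel~\cite{buckholtz}. The versions needed here are proved in full. The only result from optimization that we assume is that the KKT conditions characterize the minimizer of a convex QP.

We ask how much of the active-set calculus the two theorems require. Our contributions are the following.
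\begin{enumerate}
\item We prove~\cite[Thm.~1]{liu} under its original hypotheses, with its constants and all of its reduced tests. The key observation is that the change of the multiplier between two states never has to be computed. It moves the successor within a subspace that makes a definite angle with the active faces, and the barrier equalities already prescribe the motion normal to those faces.
\item We prove~\cite[Thm.~2]{liu} under its original hypotheses. A residual estimate for polyhedral projections replaces the analysis of branches and switches. The safety argument and the final summation are those of~\cite{liu} and are included for completeness.
\end{enumerate}
The model, the theorem statements, and the constants of the test are due to~\cite{liu}. We do not rederive its exact Jacobian formulas or its exact local modulus, since neither theorem needs them.

Section~\ref{sec:preliminaries} gives the setting and states the test. Sections~\ref{sec:problem} and~\ref{sec:safe} define the regret and the robust filters, Section~\ref{sec:analysis} contains the analysis, and Section~\ref{sec:conclusion} concludes. The entire proof of the test is Appendix~\ref{app:contraction}, which depends on no other appendix.

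\section{Preliminaries}
\label{sec:preliminaries}
\subsection{Notation}
Norms are Euclidean or induced by the Euclidean norm, and $\norm{Dg(x)}=\sup_{\norm v=1}\norm{Dg(x)[v]}$. We write $A^\dagger$ for the Moore--Penrose inverse, $\col$ for vertical stacking, and $\one$ for a vector of ones. An index set used as a subscript selects rows, and products over an empty index set vanish. We apply $\sigmin$ only to matrices with no more rows than columns, so that $\sigmin(A)=\min_{\norm v=1}\norm{A\tr v}$. Finally, $\Gamma_T(q)=\sum_{k=0}^{T-1}q^k$.

\subsection{System Settings \& Oracle Filter}
\label{subsec:settings}
The plant is
\begin{equation}
 x_{t+1}=\fd(x_t)+g(x_t)w_t+d_t ,
 \label{eq:plant}
\end{equation}
with state $x_t\in\bR^n$. The input $w_t$ lies in the compact polytope $\cU=\{w\in\bR^m:Ew\leq\one\}$, and the exogenous disturbance $d_t$ lies in a nonempty compact convex set $\cD$. The barriers are $B_i(x)=b_i\tr x-s_i$ with $b_i\neq0$. With $H=\col(b_i\tr)$ and $s=\col(s_i)$, the safe set $\cC=\{x:Hx\geq s\}$ is a nonempty compact polytope. Given $\alpha_i\in(0,1]$, put
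\[
 \tau(x)=\col\big(\alpha_ib_i\tr x+(1-\alpha_i)s_i\big),\qquad
 \bar H=\norm H,\qquad \bar E=\norm E,\qquad \bar d=\max_{d\in\cD}\norm d .
\]
The nominal controller at time $t$ is $\pi_t$.

\begin{assumption}[Model]
\label{ass:model}
The maps $\fd$, $g$, and $\pi_t$ are $C^1$ near $\cC$. On $\cC$, for every $t$, we have $g\tr g\succeq\ug^2I$ with $\ug>0$, and
\begin{gather*}
 \norm g\leq\bar g,\quad \norm{Dg}\leq L_g,\quad \norm{\pi_t}\leq\bar\pi,\quad \norm{D\pi_t}\leq L_\pi,\\
 \norm{\fd}\leq\bar f,\quad \norm{D\fd}\leq L_f,\quad \norm{D(\fd+g\pi_t)}\leq c .
\end{gather*}
\end{assumption}

Let $P=I-gg^\dagger$. For a disturbance value $a$ and a tightening vector $r$ that vanishes on the input rows, the filter computes
\begin{equation}
 \psi_t(x,a,r)=\argmin_{M(x)u\leq\beta(x,a)-r}\tfrac12\norm{u-\pi_t(x)}^2,\qquad
 M=\begin{bmatrix}-Hg\\E\end{bmatrix},\quad
 \beta=\begin{bmatrix}H(\fd+Pa)-\tau\\ \one+Eg^\dagger a\end{bmatrix},
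 \label{eq:qp}
\end{equation}
and applies the input $\psi_t-g^\dagger a$. The oracle uses the true disturbance and no tightening. Its input and its closed loop are
\[
 w_{\mathrm o,t}(x,d)=\psi_t(x,d,0)-g^\dagger(x)d,\qquad
 F_t(x,d)=\fd(x)+g(x)w_{\mathrm o,t}(x,d)+d .
\]
Its constraints read $HF_t\geq\tau$ and $Ew_{\mathrm o,t}\leq\one$, so $F_t(\cdot,d)$ maps $\cC$ into itself. The oracle is \emph{uniformly contractive} if these maps have a common Lipschitz constant $q<1$ on $\cC$ for all $t\in\bN$ and $d\in\cD$. Let $\cK$ be the closure of $\{(x,d,\pi_t(x)):x\in\cC,\ d\in\cD,\ t\in\bN\}$, a compact set.

\begin{assumption}[Oracle feasibility and LICQ]
\label{ass:licq}
For every $(x,d,z)\in\cK$, the oracle QP with $z$ in place of $\pi_t(x)$ is feasible, and the rows of $M(x)$ that are active at its minimizer are linearly independent.
\end{assumption}

A \emph{pattern} is a set $\I=(\B,\J)$ of barrier rows $\B$ and input rows $\J$, possibly empty, that is the active set of the oracle for some $(t,x,d)$. It is \emph{partial} if $0<|\B|<n$. By LICQ, $H_\B$ and $E_\J$ have full row rank and $|\B|+|\J|\leq m\leq n$. For fixed $(t,d)$, the \emph{cell} $X_\I$ is the closure of the set of states in $\cC$ with active set $\I$. As in~\cite{liu}, define
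\begin{gather*}
 V_\J=I-E_\J^\dagger E_\J,\qquad w_\J^0=V_\J(\pi_t-g^\dagger d)+E_\J^\dagger\one,\qquad \Phi_\J=\fd+gw_\J^0+d,\\
 W_\J=gV_\J g\tr,\qquad A_\B=\diag(\alpha_i)_{i\in\B},\qquad L_\B=(H_\B H_\B\tr)^{1/2}.
\end{gather*}
Thus $\Phi_\J$ is the successor obtained by imposing only the active input equalities. The test uses nonnegative constants $C_*,d_*,R_*$ and a margin $\eta>0$ such that, for all $t$, $d$, and patterns $\I$,
\begin{subequations}
\label{eq:constants}
\begin{align}
 \norm{D_x\Phi_\J}&\leq C_* &&\text{on }X_\I,\\
 \norm{L_\B^{-1}A_\B L_\B}&\leq d_* &&\text{if }\B\neq\varnothing,\\
 \norm{\tau_\B-H_\B\Phi_\J}&\leq R_* &&\text{on }X_\I\text{ if $\I$ is partial},\\
 \sigmin(H_\B gV_\J)&\geq\eta &&\text{on }\cC\text{ if $\I$ is partial}.\label{eq:margin}
\end{align}
\end{subequations}
Proposition~\ref{prop:constants} verifies that the values prescribed in~\cite{liu} satisfy these inequalities. Set
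\[
 p_*=\max\{1,\bar g\bar H/\eta\},\qquad \chi_*=\sqrt{p_*^2-1},\qquad \eps_*=2p_*\bar gL_g\bar HR_*/\eta^2 .
\]

\begin{theorem}[Uniform contraction; Theorem 1 of \cite{liu}]
\label{thm:contraction}
Under Assumptions~\ref{ass:model} and~\ref{ass:licq} and the bounds~\eqref{eq:constants}, every map $F_t(\cdot,d)$, $t\in\bN$, $d\in\cD$, is Lipschitz on $\cC$ with constant
\begin{equation}
 q_*=\sqrt{(p_*C_*+\chi_*d_*+\eps_*)^2+d_*^2}.
 \label{eq:test}
\end{equation}
One may take $\eps_*=0$ if $K_\I=W_\J H_\B\tr(H_\B W_\J H_\B\tr)^{-1}$ is constant in $x$ for every partial pattern. One may take $q_*=\max\{C_*,d_*\}$ if no pattern is partial, $q_*=d_*$ if every pattern has $|\B|=n$, and $q_*=C_*$ if every pattern has $\B=\varnothing$. In each case, $q_*<1$ implies uniform contraction.
\end{theorem}

\subsection{Disturbance Observer}
For a symmetric gain $0\prec\Lambda\prec I$ and a computation error $s_{\mathrm n,t}$, the observer of~\cite{liu} is
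\[
 \hat d_t=\Lambda x_t-\xi_t,\qquad
 \xi_{t+1}=\xi_t+\Lambda\big(\fd(x_t)+g(x_t)w_t-x_t+\hat d_t+s_{\mathrm n,t}\big).
\]
Write $e_t=d_t-\hat d_t$ and $\theta=\norm{I-\Lambda}<1$.

\begin{assumption}[Variation envelope]
\label{ass:variation}
A bound $\omega_t\geq\norm{d_{t+1}-d_t}+\norm{\Lambda s_{\mathrm n,t}}$ is known at time $t$.
\end{assumption}

\section{Problem Formulation}
\label{sec:problem}
A robust filter $j$ solves~\eqref{eq:qp} with $a=\hat d_t$ and a tightening $r_t^j$. Let $(x_t^j,w_t^j)$ and $(x_t^{\mathrm o},w_t^{\mathrm o})$ be its trajectory and that of the oracle, from a common $x_0\in\cC$ and with common disturbances. For stage costs $\ell_t$, its dynamic regret is
\[
 \operatorname{Reg}_j(T)=\sum_{t=0}^{T-1}\big[\ell_t(x_t^j,w_t^j)-\ell_t(x_t^{\mathrm o},w_t^{\mathrm o})\big].
\]

\begin{assumption}[Robust feasibility]
\label{ass:feasible}
The QP of filter $j$ is feasible at every step of its trajectory.
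\end{assumption}

\begin{assumption}[Costs]
\label{ass:cost}
On $\cC\times\cU$, for all $t$, we have $|\ell_t(x,w)-\ell_t(x',w')|\leq L_{\ell,x}\norm{x-x'}+L_{\ell,u}\norm{w-w'}$.
\end{assumption}

\section{Robust Safe Control}
\label{sec:safe}
The two designs of~\cite{liu} differ in the tightening of barrier row $i$ and in their initialization. The baseline filter ($j=\mathrm b$) uses
\begin{equation}
 r_{t,i}^{\mathrm b}=\norm{b_i}\bar e_t,\qquad \bar e_{t+1}=\theta\bar e_t+\omega_t,\qquad \bar e_0\geq\norm{e_0}.
 \label{eq:baseline}
\end{equation}
The robustified filter ($j=\mathrm r$) uses
\begin{equation}
 r_{t,i}^{\mathrm r}=\sigma_i\omega_t,\qquad \sigma_i=\frac{\norm{b_i}}{\alpha_i-\theta},\qquad
 \theta<\alpha_i,\qquad \sigma_i\norm{e_0}\leq B_i(x_0)\quad\text{for all }i.
 \label{eq:robustified}
\end{equation}

\begin{proposition}[Safety; Propositions 1 and 2 of \cite{liu}]
\label{prop:safety}
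Under Assumptions~\ref{ass:model}, \ref{ass:variation}, and~\ref{ass:feasible}, with $x_0\in\cC$, each of the designs~\eqref{eq:baseline} and~\eqref{eq:robustified} keeps $(x_t^j,w_t^j)$ in $\cC\times\cU$.
\end{proposition}
Appendix~\ref{app:safety} gives the proof.

\section{Theoretical Analysis}
\label{sec:analysis}
\subsection{Perturbation Analysis of the Filter}
This subsection is needed only for the regret bound. If $\gamma$ is the slack vector at a feasible point, LICQ says that $[\,M\ \ \diag\gamma\,]$ has full row rank. This form of LICQ, familiar from multiplier methods~\cite{glad}, does not refer to an active set. We combine it with the standard device of subtracting two KKT systems.

\begin{lemma}[Residual estimate]
\label{lem:residual}
Let $u^*$ be the projection of $z$ onto a nonempty polyhedron $\{u:Mu\leq b\}$. Given vectors $\lambda,\gamma\geq0$ with $\lambda\tr\gamma=0$, put $\tilde u=z-M\tr\lambda$ and $\rho=b-M\tilde u-\gamma$. If $\kappa>0$ and $\norm\rho\leq\kappa\leq\sigmin([\,M\ \ \diag\gamma\,])$, then $\norm{u^*-\tilde u}\leq\norm\rho/\kappa$.
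\end{lemma}

\begin{proposition}[Uniform sensitivity]
\label{prop:sensitivity}
Let $\bar G=(\bar H^2+\bar E^2/\ug^2)^{1/2}$. Under Assumptions~\ref{ass:model} and~\ref{ass:licq}, there are finite constants $\Lo$ and $\Lsf$ such that
\begin{align}
 \norm{w_{\mathrm o,t}(x,d)-w_{\mathrm o,t}(y,d)}&\leq\Lo\norm{x-y},\label{eq:Lo}\\
 \norm{\psi_t(x,d-e,r)-\psi_t(x,d,0)}&\leq\Lsf(\bar G\norm e+\norm r)\label{eq:Lsf}
\end{align}
for all $t\in\bN$, $x,y\in\cC$, $d\in\cD$, and all errors $e$ and tightenings $r$ for which the perturbed QP is feasible.
\end{proposition}
Appendix~\ref{app:perturbation} proves both statements.

\subsection{Contraction Analysis of the Oracle}
Theorem~\ref{thm:contraction} rests on two elementary facts.

\begin{lemma}[Angle inequality]
\label{lem:angle}
Let $N$ be an orthogonal projector, $p\geq1$, and $\chi=\sqrt{p^2-1}$. If $\Delta=a+v$ and $\norm v\leq p\norm{Nv}$, then
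\[
 \norm\Delta^2\leq\big(p\norm a+\chi\norm{N\Delta}\big)^2+\norm{N\Delta}^2 .
\]
\end{lemma}

\begin{lemma}[Gluing]
\label{lem:gluing}
Let $F$ be a map on a convex set $\cC$ that is a union of finitely many closed sets. Suppose that for each of these sets $X$ and each $x\in X$, we have $\norm{F(y)-F(x)}\leq(q+o(1))\norm{y-x}$ as $y\to x$ in $X$. Then $F$ is $q$-Lipschitz on $\cC$.
\end{lemma}

On a cell, the KKT conditions give $F_t=\Phi_\J+W_\J H_\B\tr\mu$, where $\mu$ is the barrier multiplier. We apply Lemma~\ref{lem:angle} to an increment $\Delta$ of $F_t$. The vector $v$ is the part caused by the change of $\mu$, and $N$ projects onto the span of the active barrier normals. The conclusion no longer contains $v$ and already has the form~\eqref{eq:test}. Lemma~\ref{lem:gluing} then handles all switches. Appendix~\ref{app:contraction} gives the details.

\paragraph{Constants from model data}
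Let $e_*$ and $h_*$ be the least singular values among the nonempty independent sets of at most $m$ rows of $E$ and $H$, respectively. Put $R_x=\max_{x\in\cC}\norm x$ and $\Delta_*=\bar\pi+\bar d/\ug+\sqrt m/e_*$. Let $(L_\dagger,L_P)$ equal $(L_g/\ug^2,0)$ if $m=n$ and $(2L_g/\ug^2,2L_g/\ug)$ otherwise, with $L_P=0$ whenever $\range g$ is constant. For a reference matrix $G_0$, let $\eta_0$ be a lower bound on $\sigmin(H_\B G_0V_\J)$ over the partial patterns.

\begin{proposition}[The constants of \cite{liu}]
\label{prop:constants}
Under Assumptions~\ref{ass:model} and~\ref{ass:licq}, valid choices in~\eqref{eq:constants} are $C_*=\max\{C_0,C_U\}$ and $R_*$, where
\begin{gather*}
 C_0=c+L_P\bar d,\qquad C_U=\min\{C_0,L_f\}+L_g\Delta_*+\bar g(L_\pi+L_\dagger\bar d),\\
 R_*=\bar H(\alpha_{\max}R_x+\bar f+\bar g\Delta_*+\bar d)+(1-\alpha_{\min})\norm s .
\end{gather*}
Here $C_0$ covers $\J=\varnothing$ and $C_U$ covers $\J\neq\varnothing$. The term $\sqrt m/e_*$ is needed only for $\J\neq\varnothing$. If $\norm{g-G_0}\leq\delta_g$ on $\cC$, then $\eta=\eta_0-\bar H\delta_g$ is valid when positive. If $g(x)=a(x)G_0$ with $a(x)\geq a_{\min}>0$, then $\eta=a_{\min}\eta_0$ is valid when positive, and $K_\I$ is constant for every partial pattern.
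\end{proposition}
The constant $d_*$ can be taken as a maximum of finitely many matrix norms, and it equals $\alpha$ when all $\alpha_i=\alpha$. The refinements for square actuation follow by changing the angle bound.

\begin{corollary}[Square actuation; Corollaries 1 and 2 of \cite{liu}]
\label{cor:square}
Let Assumptions~\ref{ass:model} and~\ref{ass:licq} hold with $m=n$ and $\alpha_i=\alpha$. Suppose $W=gg\tr$ satisfies $0\prec\uw I\preceq W\preceq\bar wI$ and $\norm{DW}\leq L_W$ on $\cC$, and that~\eqref{eq:margin} holds for the partial patterns with $\J\neq\varnothing$. Let $q_U$ be the constant of Theorem~\ref{thm:contraction} for the patterns with $\J\neq\varnothing$ alone, with $C_*=C_U$, and let $q_U=0$ if there are none. Then every $F_t(\cdot,d)$ is $\max\{q_b,q_U\}$-Lipschitz on $\cC$, where
\begin{gather*}
 q_b=\sqrt{(p_bc+\chi_b\alpha+\eps_b)^2+\alpha^2},\qquad p_b=\frac{\bar w+\uw}{2\sqrt{\uw\bar w}},\qquad \chi_b=\sqrt{p_b^2-1},\\
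 \eps_b=\frac{p_bL_W\bar HR_b}{\uw h_*^2},\qquad R_b=\bar H(\alpha R_x+\bar f+\bar g\bar\pi)+(1-\alpha)\norm s .
\end{gather*}
One may take $q_b=\sqrt{c^2+\alpha^2}$ if $W(x)$ is always a multiple of $I$, and $q_b=\max\{c,\alpha\}$ if no pattern with $\J=\varnothing$ is partial.
\end{corollary}
Both statements are proved in Appendix~\ref{app:constants}.

\subsection{Regret Analysis of the Robust Filters}
Let $\Lo$ satisfy~\eqref{eq:Lo}, and let $\Lsf$ satisfy~\eqref{eq:Lsf} along the robust trajectory. Such constants exist by Proposition~\ref{prop:sensitivity}, and any other valid values may be used. Define
\begin{gather*}
 a_u=\Lsf\bar G+1/\ug,\qquad a_x=\bar g\Lsf\bar G+1,\qquad L_c=L_{\ell,x}+L_{\ell,u}\Lo,\\
 \eta_{u,t}=a_u\norm{e_t}+\Lsf\norm{r_t^j},\qquad \eta_{x,t}=a_x\norm{e_t}+\bar g\Lsf\norm{r_t^j},\\
 K_e=L_{\ell,u}a_u+\frac{L_ca_x}{1-q},\qquad K_r=L_{\ell,u}\Lsf+\frac{L_c\bar g\Lsf}{1-q}.
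\end{gather*}

\begin{theorem}[Dynamic regret; Theorem 2 of \cite{liu}]
\label{thm:regret}
Let Assumptions~\ref{ass:model}--\ref{ass:cost} hold, and let the oracle be uniformly contractive with factor $q<1$. For each of the designs~\eqref{eq:baseline} and~\eqref{eq:robustified},
\[
 |\operatorname{Reg}_j(T)|\leq L_{\ell,u}\sum_{t=0}^{T-1}\eta_{u,t}+L_c\sum_{t=0}^{T-2}\Gamma_{T-1-t}(q)\eta_{x,t}
 \leq K_e\sum_{t=0}^{T-1}\norm{e_t}+K_r\sum_{t=0}^{T-1}\norm{r_t^j}.
\]
\end{theorem}
The proof is in Appendix~\ref{app:regret}. The factor $q$ need not come from Theorem~\ref{thm:contraction}.

\section{Conclusions and future work}
\label{sec:conclusion}
The contraction test of~\cite{liu} follows from comparing two states in one cell. The barrier equalities bound the normal part of the increment, and an angle inequality bounds the rest. The sensitivity constants in the regret bound follow from a residual estimate that does not track active sets.

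The contraction proof uses the multiplier increment only through the subspace in which it moves the successor. Any better angle bound for that subspace therefore gives a better test, as in Corollary~\ref{cor:square}. Finding such bounds for structured actuation with active input limits is a natural next step.

\appendices
\section{Proof of Safety}
\label{app:safety}
By~\eqref{eq:plant}, $\hat d_{t+1}-\hat d_t=\Lambda(e_t-s_{\mathrm n,t})$. Hence $e_{t+1}=(I-\Lambda)e_t+(d_{t+1}-d_t)+\Lambda s_{\mathrm n,t}$, and $\norm{e_{t+1}}\leq\theta\norm{e_t}+\omega_t$. The input rows of~\eqref{eq:qp} give $w_t\in\cU$. Since $x_{t+1}=\fd+g\psi_t+P\hat d_t+e_t$, the barrier rows give
\[
 B_i(x_{t+1})\geq\alpha_iB_i(x_t)+r_{t,i}^j-\norm{b_i}\norm{e_t}.
\]
For~\eqref{eq:baseline}, induction shows $\norm{e_t}\leq\bar e_t$, so $B_i(x_{t+1})\geq\alpha_iB_i(x_t)$. For~\eqref{eq:robustified}, use $\omega_t\geq\norm{e_{t+1}}-\theta\norm{e_t}$ and $\sigma_i\theta+\norm{b_i}=\alpha_i\sigma_i$ to obtain
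\[
 B_i(x_{t+1})-\sigma_i\norm{e_{t+1}}\geq\alpha_i\big(B_i(x_t)-\sigma_i\norm{e_t}\big).
\]
In both cases the initialization yields $B_i(x_t)\geq0$ for all $t$. This proves Proposition~\ref{prop:safety}. \hfill$\square$

\section{Perturbation of the Safety Filter}
\label{app:perturbation}
\paragraph{Proof of Lemma~\ref{lem:residual}}
Let $\lambda^*$ and $\gamma^*$ be a multiplier and the slack at $u^*$. Put $\delta=\lambda^*-\lambda$ and $v=u^*-\tilde u=-M\tr\delta$. Then $\gamma^*-\gamma=\rho-Mv$. Taking the inner product with $\delta$ and using complementarity gives
\[
 \norm v^2+\gamma\tr\lambda^*=-\delta\tr\rho-\lambda\tr\gamma^*\leq\norm\rho\norm\delta .
\]
Since $\gamma_i\delta_i=\gamma_i\lambda_i^*\geq0$, we also have
\[
 \kappa\norm\delta\leq\norm{M\tr\delta}+\norm{\diag(\gamma)\delta}\leq\norm v+\gamma\tr\lambda^* .
\]
Substitute this into the first inequality. Because $\norm\rho\leq\kappa$, the terms in $\gamma\tr\lambda^*$ can be dropped, which leaves $\norm v^2\leq\norm\rho\norm v/\kappa$. \hfill$\square$

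\paragraph{Proof of Proposition~\ref{prop:sensitivity}}
For $k=(x,d,z)\in\cK$, let $u$, $\lambda$, and $\gamma$ be the minimizer, multiplier, and slack of the oracle QP. By LICQ, $\kappa(k)=\sigmin([\,M\ \ \diag\gamma\,])$ is positive. Both $u\in\cU+g^\dagger d$ and $\kappa(k)\norm\lambda\leq\norm{M\tr\lambda}=\norm{z-u}$ are bounded on $\cK$. The data $M$ and $\beta$ are bounded and Lipschitz on $\cC\times\cD$.

Apply Lemma~\ref{lem:residual} to the QP at another point $k'\in\cK$, keeping the old pair $(\lambda,\gamma)$. With primes marking the new data,
\[
 \tilde u-u=z'-z-(M'-M)\tr\lambda,\qquad \rho=\beta'-\beta-(M'-M)u-M'(\tilde u-u),
\]
and $\sigmin([\,M'\ \ \diag\gamma\,])\geq\kappa(k)-\norm{M'-M}$. Both displayed vectors are $O(\norm{k'-k})$. The lemma therefore gives $\norm{u(k')-u(k)}\leq L\norm{k'-k}$ whenever $\norm{k'-k}\leq\delta_0$, where $L$ and $\delta_0>0$ depend on $k$ only through a positive lower bound on $\kappa(k)$. In particular $u$ is continuous, and hence so are $\gamma$ and $\kappa$. Thus $\kappa_*=\min_\cK\kappa>0$, and $L,\delta_0$ can be chosen independently of $k$. Since $u$ is also bounded, it is Lipschitz on $\cK$. Substituting $z=\pi_t(x)$ and subtracting $g^\dagger(x)d$ proves~\eqref{eq:Lo}.

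For~\eqref{eq:Lsf}, apply the lemma to the perturbed QP with the oracle pair $(\lambda,\gamma)$. Now $\tilde u=u$ and $\rho=-\col(HP,Eg^\dagger)e-r$, so $\norm\rho\leq\bar\rho:=\bar G\norm e+\norm r$. If $\bar\rho\leq\kappa_*$, the minimizers differ by at most $\bar\rho/\kappa_*$. Otherwise, since both applied inputs lie in $\cU$, the minimizers differ by at most $\diam\cU+\norm e/\ug\leq(\diam\cU/\kappa_*+1/\bar E)\bar\rho$. Take $\Lsf$ to be the larger of the two coefficients. \hfill$\square$

\section{Proof of the Contraction Test}
\label{app:contraction}
\paragraph{Proof of Lemma~\ref{lem:angle}}
Put $T=I-N$. By Pythagoras, $\norm{Tv}\leq\chi\norm{Nv}\leq\chi\norm{Na}+\chi\norm{N\Delta}$. The Cauchy--Schwarz inequality then gives
\[
 \norm{T\Delta}\leq\norm{Ta}+\chi\norm{Na}+\chi\norm{N\Delta}\leq p\norm a+\chi\norm{N\Delta}.
\]
Square this and add $\norm{N\Delta}^2$. \hfill$\square$

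\paragraph{Proof of Lemma~\ref{lem:gluing}}
Fix $q'>q$. A small neighborhood of $x\in\cC$ meets only those closed sets that contain $x$. Hence $\norm{F(y)-F(x)}\leq q'\norm{y-x}$ for all $y\in\cC$ near $x$, and $F$ is continuous. On a segment $[x_0,x_1]\subseteq\cC$, take the last point $x$ with $\norm{F(x)-F(x_0)}\leq q'\norm{x-x_0}$. If $x\neq x_1$, the local bound extends this inequality beyond $x$. So $x=x_1$, and we let $q'\downarrow q$. \hfill$\square$

\paragraph{Proof of Theorem~\ref{thm:contraction}}
Fix $t$ and $d$, and write $F=F_t(\cdot,d)$. The cells form a finite closed cover of $\cC$, so it suffices to verify the hypothesis of Lemma~\ref{lem:gluing} on each cell $X_\I$. Drop the subscript $\J$ from $V$, $w^0$, $\Phi$, and $W$, and put $Z=H_\B gV$.

\emph{Step 1: optimality on the closed cell.}
The matrix $M_\I$ has full row rank throughout $\cC$. If $\B=\varnothing$, it is $E_\J$. If $|\B|=n$, it is $-H_\B g$, a product of invertible matrices. If $\I$ is partial, multiplying a relation $g\tr H_\B\tr\mu=E_\J\tr\nu$ by $V$ gives $Z\tr\mu=0$, so $\mu=0$ by~\eqref{eq:margin}, and then $\nu=0$.

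Consequently $\col(\mu,\nu):=(M_\I M_\I\tr)^{-1}(M_\I\pi_t-\beta_\I)$ and $u:=\pi_t+g\tr H_\B\tr\mu-E_\J\tr\nu$ are continuous on $\cC$. They satisfy the KKT conditions, with equality in the rows $\I$, wherever $\I$ is the active set, and hence on all of $X_\I$. There the oracle input $w=u-g^\dagger d$ satisfies $w=Vw+E_\J^\dagger\one=w^0+Z\tr\mu$. Therefore
\begin{equation}
 F=\Phi+WH_\B\tr\mu,\qquad H_\B F=\tau_\B\qquad\text{on }X_\I .
 \label{eq:cell}
\end{equation}
If $\B=\varnothing$, then $F=\Phi$ on the cell, and the required estimate holds with $C_*$.

\emph{Step 2: the normal increment.}
Let $\B\neq\varnothing$, let $x,y\in X_\I$, and put $h=y-x$ and $\Delta=F(y)-F(x)$. The orthogonal projector $N$ onto $\range H_\B\tr$ satisfies $\norm{Nv}=\norm{L_\B^{-1}H_\B v}$ for all $v$. By~\eqref{eq:cell}, $H_\B\Delta=A_\B H_\B h$, so
\begin{equation}
 \norm{N\Delta}=\norm{(L_\B^{-1}A_\B L_\B)L_\B^{-1}H_\B h}\leq d_*\norm h .
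 \label{eq:normal}
\end{equation}
If $|\B|=n$, then $N=I$, and the required estimate holds with $d_*$.

\emph{Step 3: partial patterns.}
By~\eqref{eq:cell}, $ZZ\tr\mu=\tau_\B-H_\B\Phi$, so $\norm\mu\leq R_*/\eta^2$. Also $\Delta=a+v$, where
\[
 a=\Phi(y)-\Phi(x)+\big(W(y)-W(x)\big)H_\B\tr\mu(y),\qquad v=W(x)H_\B\tr\zeta,\qquad \zeta=\mu(y)-\mu(x).
\]
Since $W=gVg\tr$ is $2\bar gL_g$-Lipschitz on $\cC$, as $y\to x$ we have
\begin{equation}
 \norm a\leq\big(C_*+2\bar gL_g\bar HR_*/\eta^2+o(1)\big)\norm h=\big(C_*+\eps_*/p_*+o(1)\big)\norm h .
 \label{eq:a}
\end{equation}
With all matrices evaluated at $x$, we have $v=gZ\tr\zeta$ and $ZZ\tr\zeta=H_\B v=H_\B Nv$. Whatever $\zeta$ is,
\begin{equation}
 \norm v\leq\bar g\norm{Z\tr\zeta}\leq\frac{\bar g}{\eta}\norm{ZZ\tr\zeta}\leq p_*\norm{Nv}.
 \label{eq:angle}
\end{equation}
Lemma~\ref{lem:angle} and~\eqref{eq:normal}--\eqref{eq:angle} give $\norm\Delta\leq(q_*+o(1))\norm h$, with $q_*$ as in~\eqref{eq:test}. If $K_\I$ is constant, so is $\range(WH_\B\tr)=\range K_\I$. We may then take $a=\Phi(y)-\Phi(x)$, because $\Delta-a$ still has the form $W(x)H_\B\tr\zeta$. This removes $\eps_*$.

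Lemma~\ref{lem:gluing} now applies with the largest of the constants $C_*$, $d_*$, and~\eqref{eq:test} over the classes of patterns that occur. Since~\eqref{eq:test} is at least $\max\{C_*,d_*\}$, all assertions follow. \hfill$\square$

\section{Evaluation of the Constants}
\label{app:constants}
\paragraph{Proof of Proposition~\ref{prop:constants}}
These are the product-rule estimates of~\cite{liu}. Denote a directional derivative by a dot. Differentiating $g^\dagger=(g\tr g)^{-1}g\tr$ and $P=I-gg^\dagger$ gives
\[
 (g^\dagger)^{\cdot}=-g^\dagger\dot gg^\dagger+(g\tr g)^{-1}\dot g\tr P,\qquad
 \dot P=-P\dot gg^\dagger-(P\dot gg^\dagger)\tr .
\]
Thus $\norm{Dg^\dagger}\leq L_\dagger$ and $\norm{DP}\leq L_P$, where we use $P=0$ for $m=n$. Put $w_\J^1=E_\J^\dagger\one-(I-V_\J)(\pi_t-g^\dagger d)$, which vanishes when $\J=\varnothing$. Both $w_\J^0$ and $w_\J^1$ have norm at most $\Delta_*$ and derivative of norm at most $L_\pi+L_\dagger\bar d$. Differentiating the two expressions
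\[
 \Phi_\J=\fd+d+gw_\J^0=(\fd+g\pi_t)+Pd+gw_\J^1
\]
yields $C_U$ and $C_0$. The first expression and the triangle inequality yield $R_*$. The first value of $\eta$ is valid because $\sigmin$ is $1$-Lipschitz in the matrix. If $g=aG_0$, the singular values scale by $a$, and the factor $a^2$ cancels in $K_\I$. \hfill$\square$

\paragraph{Proof of Corollary~\ref{cor:square}}
Appendix~\ref{app:contraction} gives the constant $q_U$ on the cells with $\J\neq\varnothing$. For $\J=\varnothing$, Step~1 needs no margin because $g$ is invertible. Here $\Phi=\fd+g\pi_t$, so the patterns that are not partial have constants $c$ and $\alpha$. In Step~3 we have $\norm\mu\leq R_b/(\uw h_*^2)$, and~\eqref{eq:a} becomes $\norm a\leq(c+\eps_b/p_b+o(1))\norm h$.

Write $v=Wk$ with $k=H_\B\tr\zeta=Nk$. As in the usual proof of the Kantorovich inequality, $(W-\uw I)(\bar wI-W)\succeq0$ gives
\[
 2\sqrt{\uw\bar w}\,\norm v\norm k\leq\norm v^2+\uw\bar w\norm k^2\leq(\uw+\bar w)k\tr v\leq(\uw+\bar w)\norm k\norm{Nv}.
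\]
So~\eqref{eq:angle} holds with $p_b$. If $W(x)$ is always a multiple of $I$, then $v=Nv$ and $K_\I$ is constant, so we may use $p_b=1$ and $\eps_b=0$. Lemmas~\ref{lem:angle} and~\ref{lem:gluing} complete the proof. \hfill$\square$

\section{Proof of the Regret Bound}
\label{app:regret}
Both trajectories stay in $\cC\times\cU$, by Proposition~\ref{prop:safety} and the oracle constraints. At $x=x_t^j$, let $\delta u=\psi_t(x,\hat d_t,r_t^j)-\psi_t(x,d_t,0)$. The inputs that the two filters would apply at this state differ by $\delta u+g^\dagger e_t$, and their successors differ by $g\,\delta u+gg^\dagger e_t$. By~\eqref{eq:Lsf} and $\norm{gg^\dagger}\leq1$, these differences have norms at most $\eta_{u,t}$ and $\eta_{x,t}$.

Put $z_t=\norm{x_t^j-x_t^{\mathrm o}}$. Contraction and~\eqref{eq:Lo} give
\[
 z_0=0,\qquad z_{t+1}\leq qz_t+\eta_{x,t},\qquad \norm{w_t^j-w_t^{\mathrm o}}\leq\Lo z_t+\eta_{u,t}.
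\]
The stage costs at time $t$ thus differ by at most $L_cz_t+L_{\ell,u}\eta_{u,t}$, where $z_t\leq\sum_{k<t}q^{t-1-k}\eta_{x,k}$. Summing over $t<T$ proves the first inequality of Theorem~\ref{thm:regret}. The second follows from $\Gamma_k(q)\leq1/(1-q)$. \hfill$\square$

\end{document}
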